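# A short proof and a correction of the iteration bound for an image space algorithm for sums of linear ratios

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wang and Zhao stated an iteration bound for their image space branch-and-bound algorithm, which minimizes a sum of $p$ linear ratios over a polytope. We show that the bound is false for general input, and we give a short proof of a corrected theorem. The proof consists of one error estimate and a count of the nodes of a binary tree. For the unchanged algorithm, the bound holds on every instance once $p$ is replaced by an explicit constant $K$ that depends on the denominators. The published bound holds when the denominators have nonnegative coefficients and constant terms. It also holds for every instance after the denominators are rewritten with slack variables, which does not enlarge the linear subproblems. Throughout, the rounded logarithms in the bound are truncated below at zero.

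**Keywords:** sum of linear ratios; global optimization; branch-and-bound; iteration bound; counterexample

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We study the problem

$$
(\mathrm{FP}):\quad v^*=\min\ G(x)=\sum_{i=1}^p r_i(x)\quad\text{s.t.}\quad x\in D=\{x\in\mathbb R^n\mid Ax\le b,\ x\ge0\},
$$

where

$$
r_i=\frac{u_i}{q_i},\qquad u_i(x)=\sum_{j=1}^n c_{ij}x_j+f_i,\qquad q_i(x)=\sum_{j=1}^n d_{ij}x_j+g_i .
$$

Here $p\ge2$, the matrix $A$ has $m$ rows, $D$ is nonempty and bounded, and no $q_i$ vanishes on $D$. A point $x\in D$ is *$\varepsilon$-optimal* if $G(x)\le v^*+\varepsilon$.

Problem (FP) is a basic nonconvex model of fractional programming [1]. Global methods for it and its special cases include parametric simplex methods [2], monotonic optimization [3] and branch-and-bound [4–7]. Iteration estimates for methods of the last kind appear, for example, in [8, 9].

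Li, Wang and Zhao [10] proposed Algorithm ISBBA, which branches on the values of the ratios. Let $[\alpha_i^0,\beta_i^0]$ be the range of $r_i$ on $D$. For $t\ge0$ and $\varepsilon>0$, put

$$
\Lambda(t,\varepsilon)=2^{\sum_{i=1}^p\left\lceil\log_2\frac{t(\beta_i^0-\alpha_i^0)}{\varepsilon}\right\rceil_+}-1,
$$

where $\lceil\log_2 z\rceil_+$ is the least integer $\gamma\ge0$ with $z\le2^\gamma$. Their main result [10, Theorem 5] asserts that ISBBA finds an $\varepsilon$-optimal point within $\Lambda(p,\varepsilon)$ iterations. The truncation at zero is not written in [10], but without it the formula can be negative or undefined.

**This assertion is false in the stated generality**, so it cannot be proved as printed. We prove the following instead.

First, on every instance the unchanged algorithm stops at an $\varepsilon$-optimal point within $\Lambda(K,\varepsilon)$ iterations, with $K$ defined in (2.1) (Theorem 1). Second, the published number $\Lambda(p,\varepsilon)$ is valid whenever $K\le p$, and every instance can be rewritten so that $K\le p$ (Theorem 2). Third, without such a condition or rewriting, no bound depending only on $p,m,n,\varepsilon$ and the ranges of the ratios is valid (Proposition 1). The convergence theorem [10, Theorem 3] is true on every instance and follows from the same argument (Corollary 1).

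The proof in [10] lists the rectangles along one branch, eliminates them in reverse order, and adds up the costs. A classical alternative, due to Balakrishnan, Boyd and Balemi [11], combines a volume estimate with control of the aspect ratios of the rectangles. That control is not automatic when rectangles are also trimmed, as they are in ISBBA. We only bound the depth of the search tree. This takes one paragraph, needs neither volumes nor aspect ratios, and is unaffected by trimming.

Depth counting is a standard idea, used for other algorithms in [12, 13], and we claim no priority for it. The relaxation, the reduction rule and the algorithm come from [10], and Lemma 1 refines the calculation in [10, Theorem 1]. Our contribution is the short complete argument, the corrected statements and the counterexample. No result from the literature is assumed in the proofs.

Section 2 treats the relaxation and the rewriting. Section 3 describes and analyses the algorithm. Section 4 gives the counterexample, and Section 5 concludes.

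## 2. Equivalent problem and its linear relaxation

Write $r=(r_1,\dots,r_p)$ and $\Omega^0=\prod_i[\alpha_i^0,\beta_i^0]$. Then (FP) amounts to minimizing $\sum_i\omega_i$ over $x\in D$ and $\omega\in\Omega^0$ subject to $u_i(x)=\omega_iq_i(x)$ for all $i$.

Split each denominator as $q_i=P_i-N_i+g_i$, where

$$
P_i(x)=\sum_{j:\,d_{ij}>0}d_{ij}x_j,\qquad N_i(x)=\sum_{j:\,d_{ij}<0}|d_{ij}|x_j .
$$

Both functions are nonnegative on $D$. Since $D$ is compact and no denominator vanishes on it, the constant

$$
K=\max_{x\in D}\ \sum_{i=1}^p\frac{\max\{P_i(x),N_i(x)\}}{|q_i(x)|}\tag{2.1}
$$

is finite. The algorithm does not need to know $K$.

For a rectangle $\Omega=\prod_i[\alpha_i,\beta_i]\subseteq\Omega^0$, let $\delta(\Omega)=\max_i(\beta_i-\alpha_i)$. The relaxation used in [10] is

$$
(\mathrm{LP}_\Omega):\quad
\begin{cases}
\min\ \sum_i\omega_i\\
\text{s.t. }\ \alpha_iP_i(x)-\beta_iN_i(x)+g_i\omega_i\le u_i(x)\le\beta_iP_i(x)-\alpha_iN_i(x)+g_i\omega_i\quad(1\le i\le p),\\
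\phantom{\text{s.t. }}\ x\in D,\ \omega\in\Omega.
\end{cases}
$$

Denote its value by $LB(\Omega)$, with $LB(\Omega)=+\infty$ if it is infeasible. Otherwise, let $x^\Omega$ be the $x$-part of the computed optimal solution.

**Lemma 1.**

(i) If $x\in D$ and $r(x)\in\Omega$, then $LB(\Omega)\le G(x)$.

(ii) If $(\mathrm{LP}_\Omega)$ is feasible, then $G(x^\Omega)-LB(\Omega)\le K\delta(\Omega)$.

*Proof.* Let $x\in D$ and $\omega\in\Omega$. After subtracting $\omega_iq_i$, the $i$th pair of constraints reads

$$
-\big[(\omega_i-\alpha_i)P_i+(\beta_i-\omega_i)N_i\big]\ \le\ q_i\,(r_i-\omega_i)\ \le\ \big[(\beta_i-\omega_i)P_i+(\omega_i-\alpha_i)N_i\big].
$$

Both brackets lie between $0$ and $\delta(\Omega)\max\{P_i,N_i\}$. The first of these bounds shows that $\omega=r(x)$ satisfies the constraints, which gives (i). The second shows that every feasible point satisfies $|r_i-\omega_i|\le\delta(\Omega)\max\{P_i,N_i\}/|q_i|$. Summing over $i$ at an optimal solution gives (ii). ⋄

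The constant $K$ depends on how the denominators are written, and slack variables bring it under control. Each $q_i$ has constant sign on the convex set $D$. After negating both $u_i$ and $q_i$ where necessary, we may assume $q_i>0$ on $D$. Choose any $\ell_i$ with $0\le\ell_i\le\min_Dq_i$, for example $\ell_i=0$, and consider

$$
(\mathrm{FP}^+):\quad\min\ \sum_{i=1}^p\frac{u_i(x)}{y_i+\ell_i}\quad\text{s.t.}\quad x\in D,\quad y\ge0,\quad y_i=q_i(x)-\ell_i\quad(1\le i\le p).
$$

This is an instance of (FP) in the variables $(x,y)$. The map $(x,y)\mapsto x$ is a bijection from its feasible set onto $D$ and preserves every ratio. Hence $\Omega^0$, $v^*$ and $\varepsilon$-optimality are unchanged.

## 3. Algorithm and its computational complexity

The algorithm stores the best feasible point found so far, called the *incumbent*. Its objective value $UB$ never increases and is at least $v^*$.

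### 3.1. Image space region reduction

To *reduce* a rectangle $\Omega$, compute $s=UB-\sum_j\alpha_j$. If $s<0$, discard $\Omega$. Otherwise, replace each $\beta_i$ by $\min\{\beta_i,\alpha_i+s\}$.

Reduction keeps every $\omega\in\Omega$ with $\sum_j\omega_j\le UB$, because such a point satisfies

$$
0\le\omega_i-\alpha_i\le\sum_j(\omega_j-\alpha_j)\le s .
$$

All our arguments remain valid if only some of the $\beta_i$ are updated.

### 3.2. Algorithm ISBBA

To *evaluate* $\Omega$, solve $(\mathrm{LP}_\Omega)$. If it is infeasible or $LB(\Omega)>UB$, discard $\Omega$. Otherwise, add $\Omega$ to the list $T$, and make $x^\Omega$ the incumbent if $G(x^\Omega)<UB$. Given a tolerance $\varepsilon\ge0$, the algorithm of [10] runs as follows.

**Step 0.** Set $T=\emptyset$ and $UB=+\infty$. Evaluate $\Omega^0$ and go to Step 3.

**Step 1.** Select and remove from $T$ a rectangle with least $LB$. Cut it in half across a longest edge.

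**Step 2.** Reduce each half, and evaluate it if it has not been discarded.

**Step 3.** Delete from $T$ every $\Omega$ with $UB-LB(\Omega)\le\varepsilon$. If $T=\emptyset$, stop and return the incumbent. Otherwise go to Step 1.

An *iteration* is one pass through Steps 1–3. Ties may be broken arbitrarily.

### 3.3. Global optimality

**Lemma 2.** After each execution of Step 3, either $UB\le v^*+\varepsilon$, or $T$ contains a rectangle with $LB\le v^*$. In particular, a returned point is $\varepsilon$-optimal.

*Proof.* Let $x^*$ be optimal, and follow the point $r(x^*)\in\Omega^0$. Bisection keeps it in one of the halves. Reduction keeps it because its coordinates sum to $v^*\le UB$. By Lemma 1(i), a rectangle containing it has $LB\le v^*\le UB$, and so passes evaluation. Thus such a rectangle remains available until one is deleted in Step 3. At that moment $UB\le LB+\varepsilon\le v^*+\varepsilon$, and this bound on $UB$ persists. ⋄

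### 3.4. Computational complexity

**Lemma 3.** For every $\eta>0$, at most $\Lambda(K,\eta)$ iterations select a rectangle $\Omega$ with $UB-LB(\Omega)>\eta$.

*Proof.* Put $\gamma_i=\lceil\log_2(K(\beta_i^0-\alpha_i^0)/\eta)\rceil_+$ and $\Gamma=\sum_i\gamma_i$. The selected rectangles form a binary tree rooted at $\Omega^0$, in which each child lies in a half of its parent. Let $\Omega$ be as in the statement. Since $UB\le G(x^\Omega)$, Lemma 1(ii) gives $K\delta(\Omega)>\eta$. The ancestors of $\Omega$ contain it, so every rectangle on the path from $\Omega^0$ to $\Omega$, both ends included, is cut across an edge whose length $w$ satisfies $Kw>\eta$. At most $\gamma_i$ of these cuts are across edge $i$, because after $\gamma_i$ halvings that edge satisfies $Kw\le\eta$. The path therefore has at most $\Gamma$ nodes. The first $\Gamma$ levels of a binary tree contain at most $2^\Gamma-1=\Lambda(K,\eta)$ nodes. ⋄

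**Theorem 1.** For every instance of (FP) and every $\varepsilon>0$, Algorithm ISBBA stops after at most $\Lambda(K,\varepsilon)$ iterations and returns an $\varepsilon$-optimal point.

*Proof.* By Step 3, every selected rectangle has $UB-LB>\varepsilon$. Apply Lemma 3 with $\eta=\varepsilon$, and then Lemma 2. ⋄

**Theorem 2.** Let $\varepsilon>0$. Algorithm ISBBA stops at an $\varepsilon$-optimal solution of (FP) after at most

$$
\Lambda(p,\varepsilon)=2^{\sum_{i=1}^p\left\lceil\log_2\frac{p(\beta_i^0-\alpha_i^0)}{\varepsilon}\right\rceil_+}-1
$$

iterations in each of the following cases.

(i) It is applied directly to an instance with $K\le p$. This includes every instance in which all $d_{ij}$ and $g_i$ are nonnegative.

(ii) It is applied to the form $(\mathrm{FP}^+)$ of an arbitrary instance.

*Proof.* The function $\Lambda(t,\varepsilon)$ is nondecreasing in $t$, so Theorem 1 gives the bound when $K\le p$. If all $d_{ij},g_i\ge0$, then $N_i=0$ and $0\le P_i\le q_i$ on $D$, so each term in (2.1) is at most $1$. This proves (i). The denominators $y_i+\ell_i$ are of this kind, which proves (ii). ⋄

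**Corollary 1.** On any instance, run ISBBA with $\varepsilon=0$, and let $x^k$ be the incumbent after $k$ iterations. Either the algorithm stops at a global minimizer, or $G(x^k)\to v^*$ and every accumulation point of $(x^k)$ is a global minimizer.

*Proof.* Lemma 2 covers finite runs. In an infinite run, fix $\eta>0$. If an iteration starts with $UB>v^*+\eta$, then by Lemma 2 and Step 1 it selects a rectangle with $LB\le v^*<UB-\eta$. By Lemma 3 this happens only finitely often. Hence $G(x^k)\to v^*$. The last claim follows because $D$ is closed and $G$ is continuous on it. ⋄

**Remark 1.** The rewriting changes the relaxation but not its size. After $y$ is eliminated, the relaxed constraints for $(\mathrm{FP}^+)$ are

$$
\alpha_i\big(q_i(x)-\ell_i\big)+\ell_i\omega_i\ \le\ u_i(x)\ \le\ \beta_i\big(q_i(x)-\ell_i\big)+\ell_i\omega_i .
$$

These are two of McCormick's four inequalities [14] for the product $\omega_iq_i$. Envelopes of bilinear terms were applied to this problem in [7]. Once $\Omega^0$ and the $\ell_i$ are fixed, any instance is thus solved to accuracy $\varepsilon$ by at most $2\Lambda(p,\varepsilon)+1$ linear programs. As in [10], each has $n+p$ variables and $m+2p$ constraints, apart from bounds on the variables.

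## 4. A counterexample to the unrestricted bound

Let $L\ge1$ be an integer and put $M=2^{L+1}$. Consider

$$
\min\ \frac{2-2x_1}{Mx_2-Mx_3+1}+\frac{x_1}{1}\quad\text{s.t.}\quad0\le x_1\le1,\quad x_2=x_3=1.\tag{4.1}
$$

Both denominators equal $1$ on $D$, so $G(x)=2-x_1$, $v^*=1$ and $\Omega^0=[0,2]\times[0,1]$. Take $\varepsilon=1/4$. The published bound is $\Lambda(2,1/4)=2^{4+3}-1=127$ for every $L$, whereas $K=M$.

**Proposition 1.** However ties are broken, after $L$ iterations on (4.1) with $\varepsilon=1/4$, Algorithm ISBBA has not stopped and its incumbent is not $\varepsilon$-optimal.

*Proof.* The relaxed constraints are

$$
|2-2x_1-\omega_1|\le M(\beta_1-\alpha_1),\qquad\omega_2=x_1 .
$$

Both $2-2x_1$ and $\omega_1$ lie in $[0,2]$, so the first constraint is redundant when $\beta_1-\alpha_1\ge2^{-L}$. In that case the unique optimal solution of $(\mathrm{LP}_\Omega)$ has

$$
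\omega=(\alpha_1,\alpha_2),\qquad x_1=\alpha_2.\tag{4.2}
$$

We show by induction that after $k\le L$ iterations:

- $UB\ge3/2$;
- $T$ contains a rectangle $C_k$ with lower corner $(0,0)$, with $LB(C_k)=0$, and with first edge of length at least $2^{-k}$;
- every other rectangle in $T$ has positive $LB$.

For $k=0$ this follows from (4.2), with $C_0=\Omega^0$ and $UB=2$.

Suppose it holds for some $k<L$. The next iteration selects $C_k$. One half has lower corner $(0,0)$. The other has lower corner $(a,0)$ with $0<a\le1$, or $(0,a)$ with $0<a\le1/2$. Both halves have first edge of length at least $2^{-k-1}$.

As long as $UB\ge3/2$, the reduction of either half uses $s\ge1/2\ge2^{-k-1}$. It therefore discards neither half and leaves both first edges of length at least $2^{-k-1}\ge2^{-L}$. So (4.2) applies, and each evaluation produces a point with $x_1\le1/2$, which preserves $UB\ge3/2$. The half at the origin has $LB=0$, survives Step 3, and serves as $C_{k+1}$. The other half has $LB=a>0$. This completes the induction.

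After $L$ iterations, $T\ne\emptyset$ and $UB\ge3/2>v^*+\varepsilon$. ⋄

Any $L\ge127$ contradicts [10, Theorem 5], even if that theorem is read as a statement about the incumbent rather than about termination. Since $L$ is arbitrary, no bound in terms of $p,m,n,\varepsilon$ and $\Omega^0$ alone can hold for the unchanged algorithm on all inputs. By Theorem 2(ii), the rewritten form of (4.1) is solved within $127$ iterations for every $L$.

**Remark 2.** The gap in [10] is in the proof of its Theorem 4, which treats $r(x^\Omega)$ as a point of $\Omega$. The relaxation does not guarantee this. In (4.1), the point computed for $C_k$ has $r_1=2$, however short the first edge of $C_k$ has become during the first $L$ iterations. Lemma 1(ii) replaces this step.

## 5. Conclusions

The analysis of ISBBA rests on two facts: the relaxation error on a rectangle is at most $K$ times its longest edge, and a binary tree with $\Gamma$ levels has at most $2^\Gamma-1$ nodes. Together they give the bound $\Lambda(K,\varepsilon)$ on every instance. The published bound $\Lambda(p,\varepsilon)$ fails for unrestricted input. It holds when $K\le p$, and hence for every instance written in the form $(\mathrm{FP}^+)$. We have not determined the optimal dependence of the iteration count on $K$.
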